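# The sharp spectral noise threshold for binary activation patterns in networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a binary activation pattern, drawn from an Ising model on a weighted graph, from measurements corrupted by Gaussian noise. For the corresponding Gaussian graphical model, the Bayes risk is a function of the Laplacian eigenvalues. We ask how much these eigenvalues guarantee in the binary case. For spectra with polynomial growth, we determine up to constants the largest Bayes risk that is compatible with the spectrum, and show that projection onto the Laplacian eigenbasis attains it. If $\nu(s)$ is the fraction of eigenvalues that are at most $s$, the known bound tolerates noise variance $o(1/\nu(1))$. The sharp condition applies $\nu$ twice: it is $\sigma^2=o(1/\nu(s_*))$ with $s_*=\nu(1)/\log^2\nu(1)$. On a polynomial scale, the Gaussian model benefits from iterating $\nu$ indefinitely, whereas the binary model stops after exactly two steps. Thus binary patterns can be far harder to recover than continuous patterns on the same network.

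## 1 Introduction

Dependencies between the nodes of a network make it possible to recover a pattern that is invisible at any single node. We study the observation model

$$y_i=x_i+\zeta_i,\qquad i\in[p],\qquad \zeta_i\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2). \tag{1}$$

The network is a graph $G$ with weights $W_{ij}\ge0$, Laplacian $\mathbf L$ and Laplacian eigenvalues $0=\lambda_1(G)\le\dots\le\lambda_p(G)$. The pattern follows the Ising prior

$$\mathbb P(\mathbf x)\propto\exp(-\mathbf x^\top\mathbf L\mathbf x)=\exp\Big(-\sum_{i<j}W_{ij}(x_i-x_j)^2\Big),\qquad \mathbf x\in\{0,1\}^p. \tag{2}$$

The risk of an estimator is $R(\widehat{\mathbf x})=p^{-1}\mathbb E\|\widehat{\mathbf x}-\mathbf x\|^2$, and $R^*(G)$ denotes its minimum over all estimators.

Sharpnack and Singh [17] analyzed the eigenmap estimator $\widehat{\mathbf x}_k$, the projection of $\mathbf y$ onto the first $k$ eigenvectors of $\mathbf L$. They proved that

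$$R(\widehat{\mathbf x}_k)\le\frac{2}{\lambda_{k+1}(G)}+\frac{k\sigma^2}{p}+e^{-p}. \tag{3}$$

They also considered the Gaussian graphical model (GGM), in which (2) is a density on $\mathbb R^p$, flat along the kernel of $\mathbf L$. Its Bayes risk is

$$R_{\rm GGM}=\frac1p\sum_i\big(2\lambda_i(G)+\sigma^{-2}\big)^{-1}. \tag{4}$$

Both expressions depend only on the spectrum, but they can be very far apart. The bound (3) gains nothing from eigenvalues below $1$, while (4) makes use of all of them. This leads to the following problem: *What is the largest amount of noise for which the Laplacian spectrum guarantees recovery of a binary pattern?*

We show that neither (3) nor (4) gives the answer. Let $\nu(s)$ be the fraction of eigenvalues that are at most $s$. For spectra with polynomial growth, recovery is guaranteed if and only if

$$\sigma^2\,\nu\!\left(\frac{\nu(1)}{\log^2\nu(1)}\right)\to0.$$

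The eigenmap estimator reaches this threshold, using far fewer eigenvectors than (3) suggests. Beyond it, there is a graph with the given spectrum, up to constant factors, on which every estimator fails. Table 1 gives an example.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Guaranteed by (3) | $w^{1/2}$ | $w$ | $w^{d/2}$ |
| **Sharp guarantee for the Ising prior** | $w^{3/4}\log w$ | $w^2\log^2w$ | $w^{d/2+d^2/4}\log^dw$ |
| GGM | $w$ | $e^{o(w)}$ | $p$ |

*Table 1: Noise thresholds for graphs whose spectrum is comparable to that of the $d$-dimensional lattice with edge weight $w\to\infty$. Every entry is capped at $p$.*

The two models differ because a long, wide layer of weakly coupled nodes conducts electricity well, but transmits almost no Ising correlation. Such layers make the low eigenvalues overstate the dependence in the pattern. Their nodes also contribute eigenvalues of order one, so they can occupy only about a fraction $\nu(1)$ of the network. This limits the misleading eigenvalues to those below about $\nu(1)$, which explains the second application of $\nu$.

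The rest of the paper is arranged as follows. Section 2 reviews related work. Section 3 gives a risk bound for arbitrary graphs, and Section 4 gives the matching lower bound. Noise thresholds are derived in Section 5, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related work

Work on graph denoising since [17] has mostly concerned deterministic signal classes. Minimax rates are known for Laplacian ellipsoids under polynomial eigenvalue growth [11], for Sobolev classes on neighborhood graphs [6], and for total variation classes on grids [16]. These results take the smoothness of the signal as given. Under (2), the graph determines both the estimator and the smoothness, and the difficulty lies in controlling the latter. Detection in Ising models is studied in [1]. The spectral bounds in [15] concern the high-temperature regime and use the non-backtracking operator. To our knowledge, neither the dependence on the spectrum found here nor a matching lower bound was previously known.

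On even tori, the infrared bound [5] dominates the variance of each nonconstant Ising mode by its Gaussian value. On more general graphs, percolation, and hence Ising order, follows from isoperimetric or resistance bounds that hold uniformly over the graph [3, 4, 9]. Eigenvalues give only averaged information, and our results measure the resulting loss.

Our proofs use the random-cluster representation [7] and several other classical ideas. Lemma 1 is a weighted analogue of Odlyzko's bound on the number of hypercube points in a subspace [14], combined with an argument in the spirit of the sampling lemma of [10]. Comparisons between percolation and conductance are classical on trees [12]. Lemma 2 is such a comparison for general graphs. It uses star–mesh elimination and Moser's logarithmic test function [13], and its form resembles the Carne–Varopoulos bound [2]. We realize prescribed spectra by the construction of Soules [18].

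## 3 Denoising binary patterns on arbitrary graphs

The following bound replaces the constant in the bias term of (3) by a normalized heat trace, and gains a further squared logarithm. Logarithms are natural and $1/0=\infty$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every weighted graph, every $T\ge\operatorname{tr}e^{-\mathbf L/8}$ and all $1\le j,k<p$,*

$$R(\widehat{\mathbf x}_k)\le\frac{CT}{p}\left(\frac1{\lambda_{j+1}(G)}+\frac1{\lambda_{k+1}(G)\log^2(2+T/j)}\right)+\frac{k\sigma^2}{p}.$$

The index $j$ appears only in the analysis. The proof rests on two facts about percolation. For weights $\mathbf w$, let $\omega(\mathbf w)$ be the random graph in which each pair $ij$ is open independently with probability $1-e^{-w_{ij}}$. We call its components clusters.

**Lemma 1.** *For every weighted graph,*

$$\log\sum_{\mathbf x\in\{0,1\}^p}e^{-\mathbf x^\top\mathbf L\mathbf x}\le e\operatorname{tr}e^{-\mathbf L/2}. \tag{5}$$

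*Let $n$ be the number of clusters of $\omega(3\mathbf W/8)$, and let $D$ be the sum of $W_{ij}$ over pairs in different clusters. If $T\ge\operatorname{tr}e^{-\mathbf L/8}$, then $\mathbb En\le4T$ and $\mathbb ED\le32T$.*

The second fact limits how well a graph can conduct between two nodes that percolation fails to join. The effective conductance $\mathcal C(a,b)$ is the minimum of $\sum_{i<j}w_{ij}(f_i-f_j)^2$ subject to $f_a=1$ and $f_b=0$.

**Lemma 2.** *Let $a\ne b$ be nodes of a graph with weights $\mathbf w$ and at most $n$ nodes, where $n$ is real. Suppose that $a$ and $b$ are disconnected in $\omega(\mathbf w)$ with probability at least $e^{-F}$, where $0<F<n$. Then*

$$\mathcal C(a,b)\le\frac{2n}{\log^2(n/F)}.$$

## 4 The hardest graph with a given spectrum

Call a list $\Lambda=(\lambda_i)$ with $0=\lambda_1<\lambda_2\le\dots\le\lambda_p$ *regular* if $\lambda_p>1$ and

$$\kappa^{-1}(j/i)^\alpha\le\lambda_j/\lambda_i\le\kappa\,(j/i)^\beta\qquad(2\le i\le j\le p), \tag{6}$$

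where $\kappa\ge1$ and $0<\alpha\le\beta$ are fixed. In statements about regular lists, the constants $c,C,C_0,C_1$ and those implicit in $\asymp$ depend only on $\kappa,\alpha,\beta$. Define

$$N(s)=\#\{i:\lambda_i\le s\},\qquad \nu(s)=\frac{N(s)}p,\qquad K=N(1),$$

$$b(k)=\frac{K}{\lambda_k\log^2(2K/k)}\qquad(2\le k\le K).$$

Let $\mathcal G(\Lambda)$ be the class of weighted graphs on $p$ nodes with $\lambda_i(G)\ge\lambda_i$ for all $i$. On this class, Theorem 1 bounds the bias term of $\widehat{\mathbf x}_k$ by $Cb(k)/p$. The next theorem shows that an error of this size is unavoidable.

**Theorem 2.** *Let $\Lambda$ be regular, let $C_0\le k\le K/C_0$, and put $M=\min\{b(k),p\}$. There is a graph $G$ with $\lambda_i\le\lambda_i(G)\le C\lambda_i$ for all $i$, such that for every $\sigma>0$,*

$$R^*(G)\ge c\,\frac Mp\exp\Big(-\frac{M}{4k\sigma^2}\Big).$$

Balancing bias and variance gives our main result.

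**Theorem 3.** *Let $\Lambda$ be regular, and let $k_\sigma$ be the largest $k\in\{2,\dots,K\}$ with $k\sigma^2\le b(k)$. If $\sigma^2\ge C_1$, and $k_\sigma$ exists and is at least $C_1$, then*

$$c\min\Big\{1,\frac{k_\sigma\sigma^2}p\Big\}\le\sup_{G\in\mathcal G(\Lambda)}R^*(G)\le\sup_{G\in\mathcal G(\Lambda)}R(\widehat{\mathbf x}_{k_\sigma})\le C\,\frac{k_\sigma\sigma^2}p.$$

Since $R^*\le1/4$, this determines the worst-case Bayes risk up to constants. At the other extreme, every regular spectrum also belongs to a graph on which recovery is easy.

**Proposition 1.** *For every regular $\Lambda$, there is a graph with spectrum exactly $\Lambda$ on which $R(\widehat{\mathbf x}_1)\le C\nu(1)+\sigma^2/p$.*

**Remark:** Applying Proposition 1 to the spectrum of the graph in Theorem 2 gives two exactly cospectral graphs. Their GGM risks agree at every noise level, yet their Ising thresholds can be arbitrarily far apart.

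## 5 Noise threshold for some simple spectra

We now consider sequences of regular spectra with fixed $\kappa,\alpha,\beta$.

**Corollary 1.** *Suppose $\nu(1)\to0$, and let $s_*=\nu(1)/\log^2\nu(1)$. Then*

$$\sup_{G\in\mathcal G(\Lambda)}R^*(G)\to0\quad\Longleftrightarrow\quad\sigma^2\nu(s_*)\to0.$$

*In this case an eigenmap estimator is consistent uniformly over $\mathcal G(\Lambda)$. The equivalence remains true if the supremum is restricted to graphs with $\lambda_i\le\lambda_i(G)\le C\lambda_i$.*

For comparison, the right side of (3) can tend to zero only if $\sigma^2\nu(1)\to0$.

### 5.1 Polynomial scale

**Corollary 2.** *Suppose $\nu(p^{-a})=p^{-g(a)+o(1)}$ for all $a\ge0$, where $g$ is continuous and $g(0)>0$. Let $\sigma^2=p^\gamma$ with $\gamma>0$. The worst-case Ising risk tends to zero if*

$$\gamma<g(g(0)),$$

*and does not if $\gamma>g(g(0))$. The GGM risk tends to zero whenever $\gamma$ is below the limit of the sequence $g(0),\,g(g(0)),\,g(g(g(0))),\dots$*

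Thus (3) gives the first term of this sequence, and the sharp spectral guarantee is the second.

### 5.2 Lattice spectrum

The $d$-dimensional torus with edge weight $w\ge1$ has $\lambda_i\asymp w(i/p)^{2/d}$ for $i\ge2$. This list is regular for fixed $d$.

**Corollary 3.** *For this spectrum, if $\sigma^2\ge C_1$ and $p$ is large enough in terms of $w$ and $\sigma$, then*

$$\sup_{G\in\mathcal G(\Lambda)}R^*(G)\asymp\min\Big\{1,\ w^{-d/2}\,\sigma^{4/(d+2)}\,(\log\sigma)^{-2d/(d+2)}\Big\}.$$

*As $w,p\to\infty$, recovery is guaranteed if and only if*

$$\sigma^2=o\big(\min\{p,\ w^{d/2+d^2/4}\log^dw\}\big).$$

For $d\ge3$, the GGM tolerates $\sigma^2=o(p)$ on every graph of this class. By the infrared bound [5], so does the Ising model on the even torus itself. Corollary 3 shows that the order of magnitude of the eigenvalues does not account for this behavior of the torus.

### 5.3 Hierarchical spectrum

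Consider the dyadic hierarchy of [17], with weight $w2^{-\ell(1+\alpha)}$ between nodes that first share a block at level $\ell$, where $\alpha>0$. The Haar vectors on blocks of size $2^\ell$ have eigenvalue of order $w2^{-\alpha\ell}$ and multiplicity $p/2^\ell$ [17, Lemma 1]. Hence $\lambda_i\asymp w(i/p)^\alpha$, and for large $w$ Corollary 3 holds with $d=2/\alpha$.

## 6 Discussion

We have determined what a regular Laplacian spectrum guarantees about the recovery of an Ising pattern. The guarantee is polynomially stronger than (3) and can be much weaker than its Gaussian counterpart. In the worst case over a spectral class, the posterior mean improves on the eigenmap estimator by at most a constant factor.

Theorem 1 holds for all graphs, but the lower bound uses (6), and we do not claim sharpness for spectra with large gaps. The hard graph also matches the prescribed eigenvalues only up to constant factors. This rules out any better criterion that is stable under such changes. Whether the fine structure of an exactly known spectrum can give more is left open.

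## Appendix

We use the random-cluster representation [7, Theorems 1.13 and 3.21] in the following form. There is a random graph $\omega_{\rm FK}$ such that assigning independent fair bits to its clusters produces a sample of (2). It stochastically contains independent percolation with edge probabilities $\tanh(W_{ij}/2)\ge1-e^{-W_{ij}/2}$, and is stochastically contained in $\omega(\mathbf W)$. This has two consequences.

**(A)** We can couple $\mathbf x$ with independent graphs $\omega_1\sim\omega(3\mathbf W/8)$ and $\omega_2\sim\omega(\mathbf W/8)$ so that $\mathbf x$ is constant on the clusters of $\omega_1\cup\omega_2$.

**(B)** If $n_i$ is the size of the cluster of $i$ in $\omega_{\rm FK}$, then

$$R^*(G)\ge\frac1{4p}\sum_i\mathbb E\,e^{-n_i/(4\sigma^2)}\ge\frac14e^{-p/(4\sigma^2)}. \tag{7}$$

To see this, reveal $\omega_{\rm FK}$ to the estimator. Let $f_0,f_1$ be the densities of the observations on the cluster of $i$, given its bit. By Cauchy–Schwarz, the minimal squared error for that bit is

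$$\frac12\int\frac{f_0f_1}{f_0+f_1}\ge\frac14\Big(\int\sqrt{f_0f_1}\Big)^2=\frac14e^{-n_i/(4\sigma^2)}.$$

**Proof of Lemma 1:** Let $\mathbf A$ be a positive semidefinite $q\times q$ matrix, and let $\bar\mu_m$ be the mean of its $m$ smallest eigenvalues. We show by induction on $q$ that

$$\sum_{\mathbf x\in\{0,1\}^q}e^{-\mathbf x^\top\mathbf A\mathbf x}\le\prod_{m=1}^q\big(1+e^{-\bar\mu_m/2}\big). \tag{8}$$

This is clear if $\mathbf A=0$. Otherwise, relabel so that the largest diagonal entry is $d=A_{qq}\ge\bar\mu_q$. Completing the square gives

$$\mathbf x^\top\mathbf A\mathbf x=d\,(x_q-z)^2+\mathbf x'^\top\mathbf A'\mathbf x',$$

where $\mathbf x'$ consists of the other coordinates and $z$ is linear in $\mathbf x'$. Since $u+v\le1+uv$ for $u,v\in[0,1]$,

$$e^{-dz^2}+e^{-d(1-z)^2}\le1+e^{-d(z^2+(1-z)^2)}\le1+e^{-d/2}.$$

The linear injection $\mathbf x'\mapsto(\mathbf x',z)$ preserves the quadratic form and does not decrease the norm. By the min–max principle, the $i$th smallest eigenvalue of $\mathbf A'$ is therefore at least that of $\mathbf A$. This proves (8).

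Carleman's inequality [8, Theorem 334] states that $\sum_m(a_1\cdots a_m)^{1/m}\le e\sum_ma_m$ for nonnegative $a_m$. Taking logarithms in (8) and setting $a_i=e^{-\lambda_i(G)/2}$ gives (5).

Let $n_\tau$ be the number of clusters of $\omega(\tau\mathbf W)$, and let $D_\tau$ be the total $\mathbf W$-weight between them. A binary vector is constant on the clusters with probability $e^{-\tau\mathbf x^\top\mathbf L\mathbf x}$, so $\mathbb E2^{n_\tau}=\sum_{\mathbf x}e^{-\tau\mathbf x^\top\mathbf L\mathbf x}$. Jensen's inequality and (5), applied to $\mathbf L/4$, give

$$\mathbb En_{3/8}\le\mathbb En_{1/4}\le eT/\log2\le4T.$$

As $\tau$ increases, clusters merge at total rate $D_\tau$, which is nonincreasing. Hence

$$\tfrac18\mathbb ED_{3/8}\le\int_{1/4}^{3/8}\mathbb ED_\tau\,d\tau\le\mathbb En_{1/4}\le4T.\qquad\square$$

**Proof of Lemma 2:** We may assume that the graph is connected, by passing to the component of $a$. (If $b$ is outside it, the conductance is zero.) In this proof $\mathbf L$ is the Laplacian of $\mathbf w$, and $I$ is the set of nodes other than $a,b$.

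*Step 1: a bound on disconnection.* Take rates $\mu_i\ge0$ with $\mu_i\ge1$ on $I$. Let $-\Gamma$ be the off-diagonal entry of the Schur complement of $\mathbf L+\operatorname{diag}(\mu)$ onto $\{a,b\}$. We claim that

$$\mathbb P(a\not\leftrightarrow b)\le e^{-\Gamma}. \tag{9}$$

This is an equality if $I$ is empty. Otherwise, eliminate a node $v\in I$ of degree $d$, and put $\Delta=d+\mu_v$. The resulting matrix has the same form, with weights $w_{ij}+w_{iv}w_{vj}/\Delta$ and rates $\mu_i+w_{iv}\mu_v/\Delta$, and $\Gamma$ is unchanged. By induction, it suffices to show that replacing the star at $v$ by these new edges does not decrease the probability of disconnection.

Reveal all old edges that avoid $v$, and suppose that they leave $a$ and $b$ in distinct clusters $A$ and $B$. Let $s$ and $t$ be the total weights from $v$ to $A$ and to $B$. If $st=0$, both models stay disconnected. Otherwise put

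$$\phi(u)=1-(1-e^{-us})(1-e^{-ut}),\qquad\gamma=\frac{st}{s+t+1},\qquad\theta=1-\frac{s+t+1}\Delta\in[0,1).$$

With the star, the probability of staying disconnected is $\phi(1)$.

The new edges between $A$ and $B$ have total weight $(1-\theta)\gamma$. Since $d\le\Delta-1$, those from $A$ and from $B$ to the remaining nodes have total weights at most $\theta s$ and $\theta t$. These three families of edges are disjoint. The clusters stay disconnected if the first family and at least one of the other two are entirely closed. This has probability at least $e^{-(1-\theta)\gamma}\phi(\theta)$. It therefore suffices to prove

$$\phi(\theta)\ge\phi(1)^\theta\qquad\text{and}\qquad e^{-\gamma}\ge\phi(1).$$

The first inequality follows from concavity of $z\mapsto z^\theta$, since the pair $(e^{-s-t},\phi(1))$ majorizes $(e^{-s},e^{-t})$. For the second, let $\psi(z)=1/(e^z-1)$. The function $z\psi(z)$ is decreasing and at most $1$, and $1/\gamma=1/s+1/t+1/(st)$. Hence

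$$\psi(\gamma)\ge\psi(s)+\psi(t)+\psi(s)\psi(t).$$

Adding $1$ and taking reciprocals gives $1-e^{-\gamma}\le(1-e^{-s})(1-e^{-t})$, as required. This proves (9). From now on take $\mu=1$ on $I$. The hypothesis gives $\Gamma\le F$.

*Step 2: a test function.* Let $h$ solve

$$h_a=1,\qquad(\mathbf Lh)_i=-h_i\quad(i\in I),\qquad(\mathbf Lh)_b=-nh_b.$$

Then $0<h\le1$, because $h_i$ is the probability that the random walk from $i$, killed at these rates, reaches $a$.

Write $h=u+h_bu'$, where $u$ and $u'$ solve the equations on $I$ with values $(1,0)$ and $(0,1)$ at $(a,b)$. We have $(\mathbf Lu)_b=-\Gamma$ by definition of the Schur complement, and $(\mathbf Lu')_b\ge0$ because $u'\le1$. The equation at $b$ thus gives $h_b\le\Gamma/n\le F/n$.

Using $\log^2z\le(z-1)^2/z$ and $\sum_i(\mathbf Lh)_i=0$, we obtain

$$\sum_{i<j}w_{ij}\log^2\frac{h_i}{h_j}\le\sum_{i<j}w_{ij}\frac{(h_i-h_j)^2}{h_ih_j}=-\sum_i(\mathbf Lh)_i\Big(\frac1{h_i}-1\Big).$$

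The right side equals $\sum_{i\in I}(1-h_i)+n(1-h_b)\le2n$. The test function $f=1-\log h/\log h_b$ now proves the lemma. $\square$

**Proof of Theorem 1:** Let $\mathbf Q_k$ project onto the orthogonal complement of the first $k$ eigenvectors. Then

$$pR(\widehat{\mathbf x}_k)=\mathbb E\|\mathbf Q_k\mathbf x\|^2+k\sigma^2.$$

Use the coupling (A), and define $n$ and $D$ from $\omega_1$ as in Lemma 1. Let $\mathcal A$ consist of the $\min\{j,n\}$ largest clusters of $\omega_1$, and let $m_0$ be the number of nodes outside them.

Let $\mathbf X$ be the $p\times n$ matrix of cluster indicators. Its squared singular values are the cluster sizes, and $(\mathbf I-\mathbf Q_j)\mathbf X$ has rank at most $j$. The Eckart–Young theorem gives

$$m_0\le\|\mathbf Q_j\mathbf X\|_F^2\le\frac{\operatorname{tr}(\mathbf X^\top\mathbf L\mathbf X)}{\lambda_{j+1}(G)}=\frac{2D}{\lambda_{j+1}(G)}.$$

For $S\subseteq\mathcal A$, let $\mathcal C(S)$ be the minimum of $f^\top\mathbf Lf$ over vectors that are constant on the clusters of $\omega_1$, equal to $1$ on $S$, and equal to $0$ on $\mathcal A\setminus S$. A minimizer can be taken with values in $[0,1]$, so $\mathcal C(S)\le D$.

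Let $S_{\mathbf x}$ be the set of clusters in $\mathcal A$ on which $\mathbf x=1$. Its minimizer $f$ satisfies $\|\mathbf x-f\|^2\le m_0$. Therefore

$$\|\mathbf Q_k\mathbf x\|^2\le2m_0+2\|\mathbf Q_kf\|^2\le\frac{4D}{\lambda_{j+1}(G)}+\frac{2\,\mathcal C(S_{\mathbf x})}{\lambda_{k+1}(G)}.$$

Put $\rho=T/j$. Since $\mathbb ED\le32T$, it remains to show that

$$\mathbb E\,\mathcal C(S_{\mathbf x})\le CT/\log^2(2+\rho). \tag{10}$$

If $\rho\le2$, this follows from $\mathcal C(S)\le D$. Suppose $\rho>2$, and condition on $\omega_1$. Call $S$ *large* if $\mathcal C(S)>64(n+T)/\log^2\rho$. A large set is neither empty nor all of $\mathcal A$.

For a large set $S$, contract each cluster of $\omega_1$, and then merge $S$ into a node $a$ and $\mathcal A\setminus S$ into a node $b$, adding parallel weights. With the weights $\mathbf W/8$, the effective conductance is $\mathcal C(S)/8$. Apply Lemma 2 with $n+T$ in place of $n$ and with $F=j\sqrt\rho$, noting that $(n+T)/F\ge\sqrt\rho$. It follows that $\omega_2$ leaves $a$ and $b$ disconnected with probability less than $e^{-j\sqrt\rho}$.

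By (A), the set $S_{\mathbf x}$ is always disconnected from $\mathcal A\setminus S_{\mathbf x}$. A union bound shows that it is large with conditional probability at most $2^je^{-j\sqrt\rho}\le e^{1-\sqrt\rho}$. Thus

$$\mathbb E[\mathcal C(S_{\mathbf x})\mid\omega_1]\le\frac{64(n+T)}{\log^2\rho}+De^{1-\sqrt\rho}.$$

Taking expectations and applying Lemma 1 proves (10). $\square$

The remaining proofs use two elementary lemmas.

**Lemma 3.** *A regular list has the following properties.*

1. *$\sum_ie^{-\lambda_i/8}\le CK$, and $N(as)\le Ca^{1/\alpha}N(s)$ for $a\ge1$ and $s>0$.*
2. *If $\lambda_2\le s\le1$, then $cs^{1/\alpha}\le N(s)/K\le Cs^{1/\beta}$, and $\lambda_i\ge cs$ for $i\ge\max\{2,N(s)/2\}$.*
3. *If $2\le k\le K$, then $c(k/K)^\beta\le\lambda_k\le C(k/K)^\alpha$.*

**Proof:** If $N(s)<p$, then $\lambda_{N(s)+1}>s$ and $2\le N(s)+1\le2N(s)$. By (6),

$$\lambda_i\ge\kappa^{-1}s\Big(\frac{i}{2N(s)}\Big)^\alpha\quad\text{for }i>N(s),$$

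which gives part 1. Similarly, $\lambda_i\ge\kappa^{-1}4^{-\beta}s$ for $i\ge\max\{2,N(s)/2\}$. Hence $\lambda_{N(s)}\asymp s$ for $\lambda_2\le s\le1$, and $\lambda_K\asymp1$ if $K\ge2$. The other claims follow from (6) with $j=K$. $\square$

**Lemma 4** (after Soules [18]). *Every list $0=\mu_1\le\dots\le\mu_q$ is the Laplacian spectrum of a weighted graph.*

**Proof:** Let $\Pi_i$ project onto the vectors of sum zero supported on $\{i,\dots,q\}$. It is the Laplacian of a weighted clique. The ranges of these projections are nested and have dimensions $q-i$. So the Laplacian $\sum_{i<q}(\mu_{i+1}-\mu_i)\Pi_i$ has the required spectrum. $\square$

**Proof of Theorem 2:** Put $\rho=K/k$ and $K'=N(1/8)$. For large $C_0$, Lemma 3 gives $\lambda_k\le C\rho^{-\alpha}$, $K'\asymp K$ and $M\ge K$. Define

$$\ell=\lceil\log\rho\rceil+1,\qquad r=\Big\lfloor\frac{K'}{8k\ell}\Big\rfloor,\qquad m=\Big\lfloor\frac{\eta M}k\Big\rfloor.$$

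We have $m\lambda_k\le\eta\rho/\log^2(2\rho)$ and $r/\ell\ge c\rho/\ell^2$. We can therefore fix a constant $0<\eta\le1/4$ such that

$$3m\lambda_k\le\frac r{8\ell}. \tag{11}$$

Then increase $C_0$ so that $m,r\ge2$.

*Step 1: the graph.* The graph has $k-1$ legs, indexed by $s=2,\dots,k$. Each leg consists of a *block* of $m$ nodes followed by $\ell$ *layers* of $r$ nodes. A leg has at most $M/(2k)$ nodes, so at least $p/2$ nodes remain. These form the *hub*. We call the blocks, the layers and the hub *cells*.

To join two cells with total weight $z$, spread $z$ equally over all pairs between them. In leg $s$, join

- the block to the first layer with total weight $3m\lambda_s$;
- each layer to the next, and the last layer to the hub, with total weight $r/8$.

These edges give degree $3\lambda_s$ to a block node, degree in $[1/8,1/4]$ to a layer node, and degree at most $1$ to a hub node. Layers have no internal edges. The edges inside the blocks and the hub are chosen in Step 3.

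The space of vectors that are constant on cells is invariant under $\mathbf L$. So is the space of vectors of sum zero supported on any one cell. On the latter, $\mathbf L$ acts as the internal Laplacian of that cell plus the degree just computed.

*Step 2: vectors that are constant on cells.* Modulo constants, we may take such a vector $f$ to vanish on the hub. Since the hub contains at least half of the nodes,

$$\tfrac12\|f\|^2\le\|f-\bar f\mathbf 1\|^2\le\|f\|^2.$$

If $f$ has values $f_0,\dots,f_\ell$ along leg $s$, and $f_{\ell+1}=0$, then this leg contributes

$$3m\lambda_s(f_0-f_1)^2+\frac r8\sum_{i=1}^\ell(f_i-f_{i+1})^2$$

to $f^\top\mathbf Lf$. By Cauchy–Schwarz and (11), $3m\lambda_sf_1^2$ is at most the second term. So replacing $(f_0-f_1)^2$ by $f_0^2$ changes the form by a factor between $1/3$ and $3$. The modified form has eigenvalues, relative to $\|f\|^2$,

$$3\lambda_s\qquad\text{and}\qquad\frac12\sin^2\frac{(2i-1)\pi}{4\ell+2}\quad(1\le i\le\ell).$$

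By the min–max principle, the eigenvalues of $\mathbf L$ on this space can be listed as $0$, one number in $[\lambda_s,18\lambda_s]$ for each $s=2,\dots,k$, and $(k-1)\ell$ numbers in $[1/(54\ell^2),3]$.

*Step 3: matching the spectrum.* We assign to each eigenvalue $\theta$ of $\mathbf L$ a distinct index $i$ with $\lambda_i\le\theta\le C\lambda_i$. Sorting then preserves these inequalities.

Give the indices $1,\dots,k$ to the first $k$ eigenvalues listed in Step 2. To each other eigenvalue $\theta$ of Step 2, give an unused index in $(N(\theta/3)/2,\,N(\theta/3)]$. For large $\rho$ we have $\lambda_2\le\theta/3\le1$. By Lemma 3, such an index has the required property, and this interval contains at least $cK\ell^{-2/\alpha}>k(\ell+1)$ indices. So an unused one always exists.

The vectors of sum zero on layers give at most $k\ell r\le K'/8$ eigenvalues, all in $[1/8,1/4]$. Give them unused indices in $(K'/2,K']$. This is possible because at most $k(\ell+1)\le K'/4$ indices have been used.

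All remaining indices exceed $k$. Give the smallest $(k-1)(m-1)$ of them to the blocks, $m-1$ to each, and the rest to the hub. By Lemma 4, place in each of these cells a graph whose nonzero eigenvalues are its assigned $\lambda_i$. For a block, the corresponding eigenvalue of $\mathbf L$ is $\lambda_i+3\lambda_s\in[\lambda_i,4\lambda_i]$. An index assigned to the hub exceeds $(k-1)(m-1)\ge cK$, so $\lambda_i\ge c$ by Lemma 3. The corresponding eigenvalue lies in $[\lambda_i,\lambda_i+1]\subseteq[\lambda_i,C\lambda_i]$.

*Step 4: the risk.* An open path from a block to the hub contains a self-avoiding path of $\ell-1$ edges that starts in the first layer and stays in the layers. Layer nodes have degree at most $1/4$, and an edge of $\omega(\mathbf W)$ is open with probability at most its weight. So the expected number of such open paths in $\omega(\mathbf W)$ is at most

$$r\,4^{-(\ell-1)}\le r/\rho\le1/8.$$

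Hence, with probability at least $7/8$, every cluster of $\omega_{\rm FK}$ that meets a given block stays inside its leg, and has at most $M/k$ nodes. The blocks contain $(k-1)m\ge cM$ nodes in total. The theorem follows from (7). $\square$

**Proof of Theorem 3:** Let $2\le k\le K$, $\rho=K/k$ and $j=\lfloor\sqrt{kK}\rfloor$. By Lemma 3, Theorem 1 applies to all of $\mathcal G(\Lambda)$ with a common $T\asymp K$. We have

$$\lambda_{j+1}\ge\kappa^{-1}\rho^{\alpha/2}\lambda_k\ge c\lambda_k\log^2(2\rho),\qquad\log(2+T/j)\ge c\log(2\rho).$$

Therefore

$$R(\widehat{\mathbf x}_k)\le\frac{Cb(k)+k\sigma^2}p. \tag{12}$$

Now take $k=k_\sigma$. Lemma 3 gives $\sigma^2\le b(k)/k\le C\rho^{1+\beta}$, so $C_0\le k\le K/C_0$ when $C_1$ is large. By maximality of $k$ and (6),

$$k\sigma^2\le b(k)\le Cb(k+1)\le C(k+1)\sigma^2.$$

Thus $b(k)\asymp k\sigma^2$. The upper bound follows from (12) and the lower bound from Theorem 2. $\square$

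**Proof of Proposition 1:** Use the graph of Lemma 4, for which $\mathbf L\succeq\lambda_{K+1}\Pi_K\succeq\Pi_K$. Comparing $\mathbf x$ with its mean over $\{K,\dots,p\}$ gives

$$\|\mathbf Q_1\mathbf x\|^2\le K+\|\Pi_K\mathbf x\|^2\le K+\mathbf x^\top\mathbf L\mathbf x.$$

In the coupling (A) we have $\mathbf x^\top\mathbf L\mathbf x\le D$, and $\mathbb ED\le CK$ by Lemmas 1 and 3. $\square$

**Proof of Corollary 1:** Write $\epsilon=\nu(1)$ and $k_*=N(s_*)$.

Suppose $k_*\sigma^2/p\to0$. Fix $a\ge1$, and apply Theorem 1 with $T\asymp K$, $k=N(as_*)$ and $j=N(\sqrt\epsilon)$. Eventually $k\le j\le K$. If $j=1$, then $k=1$ and $\lambda_2>\sqrt\epsilon$, so the bias term is $O(\sqrt\epsilon)$. If $j\ge2$, Lemma 3 gives $K/j\ge c\epsilon^{-1/(2\beta)}$, so the bias term is at most $C\sqrt\epsilon+C/a$. The variance term is at most $Ca^{1/\alpha}k_*\sigma^2/p\to0$. Letting $a\to\infty$ slowly proves uniform consistency.

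Conversely, suppose that $k_*\sigma^2/p$ is bounded away from zero along a subsequence. If $k_*$ is bounded along a further subsequence, then (7) bounds the risk of every graph away from zero. The class is nonempty by Lemma 4. Otherwise $k_*\to\infty$, and Lemma 3 gives

$$\lambda_{k_*}\asymp s_*,\qquad\log(K/k_*)\asymp\log(1/\epsilon).$$

Hence $b(k_*)\asymp p$. Theorem 2 with $k=k_*$ provides graphs whose risk is bounded away from zero. $\square$

**Proof of Corollary 2:** Since $\nu$ is monotone and $g$ is continuous, the assumed convergence is locally uniform in $a$. So $s_*=p^{-g(0)+o(1)}$ and $\nu(s_*)=p^{-g(g(0))+o(1)}$. Corollary 1 gives the statement for the Ising prior.

For a graph with spectrum $\Lambda$, equation (4) gives

$$R_{\rm GGM}\asymp\frac1p\sum_i\min\{\sigma^2,1/\lambda_i\}=\int_0^{\sigma^2}\nu(1/u)\,du, \tag{13}$$

and larger eigenvalues only decrease this. The integral over $[0,1]$ tends to zero by Lemma 3 and dominated convergence. If $\gamma$ is below the limit of the iterates, then $g(a)>a$ on $[0,\gamma]$ by monotonicity of $g$. The rest of the integral is then at most $p^{\max_{0\le a\le\gamma}(a-g(a))+o(1)}\to0$. $\square$

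**Proof of Corollary 3:** Here

$$\nu(s)\asymp\min\{1,\ p^{-1}+(s/w)^{d/2}\}. \tag{14}$$

For large $p$, we have $K\asymp pw^{-d/2}$ and $b(k)\asymp K\rho^{2/d}/\log^2(2\rho)$, where $\rho=K/k$. The relation $k_\sigma\sigma^2\asymp b(k_\sigma)$ gives $K/k_\sigma\asymp(\sigma\log\sigma)^{2d/(d+2)}$, and Theorem 3 gives the rate.

The threshold follows by substituting (14) into Corollary 1. The last row of Table 1 follows by substituting (14) into (13). $\square$
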